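# The Polynomial Cost of Small Uncoordinated Time-Varying Momentum Coefficients in an Undirected Network

Claude

*Autonomous unpublished manuscript*

**Abstract:** In the distributed optimization algorithm UGNH, every agent chooses its own step-size and momentum coefficient at every iteration. This study determines how much that freedom can cost. Consider an undirected network with $n$ agents, spectral gap $1/\chi$, and self-weights at least $1/2$. Let the coefficients vary arbitrarily in $[0,\gamma]$, where $\gamma$ is below a small absolute constant. For smooth local objectives with a strongly convex average, we prove a convergence rate for all sufficiently small step-sizes, with no restriction on their ratios and with zeros allowed. Relative to gradient descent with the average step-size, the slowdown is at most $C(n\chi)^{C\gamma}$. A refined form of this bound is attained up to the constant in the exponent: on large $d$-dimensional tori, the worst-case slowdown is $n^{\Theta(\gamma^2+\gamma/\sqrt d)}$. On a directed ring, it is exponential in $n$. Both examples use very unequal step-sizes. The upper bound is proved by continuing the momentum coefficients to complex values.

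**Keywords:** distributed convex optimization; uncoordinated momentum; undirected network; lower bound; anomalous exponent

## 1. Introduction

Distributed optimization methods let a network of agents minimize an average of private objective functions through local communication. Agreeing on parameters is itself a communication task, so it is desirable to let each agent choose them independently. This article asks what rate can still be guaranteed when both step-sizes and momentum coefficients are chosen in this way.

**Literature Review:** EXTRA [1] and gradient tracking [2] converge linearly with a common step-size, and Jakovetić [3] unified them. Uncoordinated constant step-sizes were analyzed in [4], and uncoordinated time-varying ones in [5,6]. These analyses keep the ratio of the step-sizes within $1+O(\mu/\psi)$, where $\psi/\mu$ is the condition number. Xin and Khan [7] needed no ratio condition for a heavy-ball method with nonidentical but time-invariant parameters. A related method with both kinds of momentum appears in [8]. Lü, Xiong, Zhou, and Guan [9] introduced UGNH, which adds Nesterov and heavy-ball terms to [3] and lets the step-sizes and coefficients depend on both agent and time.

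Two other lines of work are close to ours. For time-varying averaging, balance conditions give consensus and positive limiting weights [10,11], but the general bounds on those weights are exponentially small in $n$. In Euclidean space, a diffusion whose speed switches between two values decays with an anomalous exponent, as in Barenblatt's equation [12]. The same effect is known for controlled walks on lattices and controlled martingales [13–15]. Our torus example adapts this mechanism. We know of no earlier polynomial bound for it on arbitrary undirected networks.

**Motivations:** Let $\gamma$ bound the coefficients. Conditions (36)–(38) of [9] force $\gamma<\mu/(2\psi)$ and $1-\alpha_{\min}/\alpha_{\max}<\mu/\psi$. On ill-conditioned problems, they therefore allow almost no momentum and almost no difference between step-sizes. They also exclude the zero step-sizes mentioned in the introduction of [9]. We remove these restrictions and show what must be lost in doing so.

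**Statement of Contributions:** Assume that the self-weights are at least $1/2$ and that $\gamma\le\gamma_0$, a small absolute constant. With $C_0\ge1$ a sufficiently large absolute constant, put

$$S=C_0\exp\Big(C_0\gamma^2\ln n+C_0\gamma\sqrt{\ln\tau\,\ln(n\tau)}\Big),\qquad \tau=2+\chi\ln n. \tag{1}$$

In particular, $S\le C(n\chi)^{C\gamma}$. There are three contributions:

- On every connected undirected network, uncoordinated time-varying momentum changes the weight of any agent in the consensus by a factor of at most $S$ (Theorem 1).
- For arbitrary non-negative step-sizes below a bound that does not involve $\mu$, UGNH is at most $2S$ times slower than the guaranteed rate of gradient descent with the average step-size (Theorem 2).
- On large tori of any fixed dimension, the exponent in (1) is optimal up to an absolute constant (Theorem 3). Without symmetry, the slowdown can be exponential (Theorem 4).

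**Organization:** Section 2 states the problem and assumptions. Section 3 recalls UGNH and defines the slowdown. Section 4 proves the upper bounds, Section 5 constructs the examples, and Section 6 concludes.

**Basic Notation:** The all-ones vector is $1_n$, and $\delta_i$ is the $i$th unit vector. We write $J=1_n1_n^T/n$ and $\Pi=I-J$. The norm $\|\cdot\|$ is Euclidean for vectors and stacked variables, and spectral for operators. Vector inequalities hold entrywise, and $a^\pm=\max\{\pm a,0\}$. The letters $c,C$ denote positive absolute constants that may change from line to line.

## 2. Preliminaries

### 2.1. Problem Formulation

A network of $n\ge2$ agents solves

$$\min_{x\in\mathbb R^m} f(x)=\frac1n\sum_{i=1}^n f_i(x),$$

where only agent $i$ knows $f_i$. Local variables are stacked as the rows of an $n\times m$ matrix, and $\nabla F(y)$ has rows $\nabla f_i(y_i)$. The minimizer is the row vector $x^*$, and $f^*=f(x^*)$.

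### 2.2. Assumptions

**Assumption 1.** *The weight matrix $P=\{p_{ij}\}$ is non-negative, symmetric, and doubly stochastic. Its graph is connected, and $p_{ii}\ge1/2$ for all $i$.*

**Assumption 2.** *Each $\nabla f_i$ is $\psi$-Lipschitz, and $f$ is $\mu$-strongly convex with $\mu>0$.*

**Assumption 3.** *The design matrix $\mathcal K\in\mathbb R^{n\times n}$ is symmetric and has $1_n$ as an eigenvector.*

**Remark 1.** The condition $p_{ii}\ge1/2$ is not imposed in [9]. It can be met by replacing $P$ with $(I+P)/2$. Let $\mathbb L=I-P$, and let $1/\chi$ be its smallest nonzero eigenvalue. Then $\Pi/\chi\preceq\mathbb L\preceq I$.

## 3. Algorithm Description

### 3.1. The Algorithm UGNH

Let $\Gamma_\alpha^t=\mathrm{diag}(\alpha_i^t)$ and $\Gamma_\gamma^t=\mathrm{diag}(\gamma_i^t)$, where $\alpha_i^t\ge0$ and $0\le\gamma_i^t\le\gamma$. UGNH [9] is

$$\begin{aligned}
x^{t+1}&=Py^t-\Gamma_\alpha^tw^t+\Gamma_\gamma^t(x^t-x^{t-1}),\qquad w^t=\nabla F(y^t)+z^t,\\
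y^{t+1}&=x^{t+1}+\Gamma_\gamma^t(x^{t+1}-x^t),\\
z^{t+1}&=z^t-\mathbb L(w^t-\mathcal Ky^t).
\end{aligned}\tag{2}$$

We initialize with $x^{-1}=y^0=x^0$ and $z^0=0$. The value of $\Gamma_\gamma^{-1}$ is then immaterial.

### 3.2. The Momentum Recursion

The primal variable in (2) obeys

$$x^{t+1}=Px^t+M^tv^t+e^t,\qquad v^t=x^t-x^{t-1},\qquad M^t=PN^t+B^t, \tag{3}$$

with $N^t=\Gamma_\gamma^{t-1}$, $B^t=\Gamma_\gamma^t$, and input $e^t=-\Gamma_\alpha^tw^t$. We study (3) for arbitrary diagonal matrices $N^t,B^t$, whose diagonal entries we call the *coefficients*. A solution is *free* if its input is zero.

By Lemma 4 below, every free solution with small coefficients reaches consensus. The *influence* $\omega_i^t$ is the consensus value of the free solution started from $(x^t,x^{t-1})=(\delta_i,0)$. Without momentum, $\omega_i^t=1/n$.

### 3.3. The Slowdown Factor

Let $\bar\alpha^t=\frac1n\sum_i\alpha_i^t$. Centralized gradient descent with small step-sizes $\bar\alpha^t$ has error $O(\exp(-\mu\sum_{s<t}\bar\alpha^s))$.

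The *slowdown* $\mathcal S(P,\gamma)$ is the infimum of the numbers $\Lambda>0$ with the following property. For all objectives and all $\mathcal K$ satisfying Assumptions 2 and 3, there is $\alpha_*>0$ such that every run of (2) with $\alpha_i^t\in[0,\alpha_*]$ and $\gamma_i^t\in[0,\gamma]$ satisfies

$$\|x^t-1_nx^*\|=O\Big(\exp\Big(-\frac{\mu}{\Lambda}\sum_{s<t}\bar\alpha^s\Big)\Big).$$

A lower bound on $\mathcal S$ thus cannot be avoided by scaling down the step-sizes.

## 4. Convergence Analysis

We first bound the total mass $1_n^Tx^t$ from above, allowing complex coefficients. A comparison argument then converts this upper bound into a lower bound for real coefficients. The rate of UGNH follows from the two bounds. Assumption 1 holds throughout this section, except in Lemma 3.

### 4.1. Supporting Lemmas

**Lemma 1** ([16]). *Let $A$ be an operator on a finite-dimensional complex Hilbert space, with numerical range $W(A)=\{\langle x,Ax\rangle:\|x\|=1\}$. Every polynomial $Q(\zeta)=\sum_kQ_k\zeta^k$ with matrix coefficients satisfies*

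$$\Big\|\sum_kQ_k\otimes A^k\Big\|\le(1+\sqrt2)\max_{\zeta\in W(A)}\|Q(\zeta)\|.$$

**Lemma 2** (two-constants theorem [17]). *There is an absolute constant $h_0\in(0,1)$ with the following property. If a polynomial satisfies $|Q|\le a$ on $[1,2]$ and $|Q|\le b$ on $\{|\zeta|\le3\}$, then $|Q(0)|\le a^{h_0}b^{1-h_0}$.*

Here $h_0$ is the harmonic measure of $[1,2]$, seen from $0$ in the slit disk. The next lemma uses a device familiar from monotone linear multistep methods [18].

**Lemma 3.** *Let $P$ be row-stochastic with $p_{ii}\ge1/2$, on a finite set or a lattice. Let the coefficients in (3) lie in $[0,1/18]$.*

*(a) If $x^s\ge0$, $4x^s\ge x^{s-1}$, and $e^t\ge0$ for $t\ge s$, then $x^t\ge0$ for all $t\ge s$.*

*(b) If all entries of $x^s$ and $x^{s-1}$ are within $\varepsilon$ of a number $a$, then the free solution stays within $2\varepsilon$ of $a$.*

**Proof of Lemma 3.** Suppose that $x^t\ge0$ and $4x^t\ge x^{t-1}$. Then $v^t\ge-3x^t$, so $x^t+N^tv^t\ge\frac56x^t$ and

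$$x^{t+1}\ge\tfrac5{12}x^t-\tfrac16x^t=\tfrac14x^t.$$

Induction gives (a). Constants are free solutions, so (b) follows by applying (a) to $2\varepsilon\pm(x^t-a)$. □

**Lemma 4.** *Let the coefficients be complex numbers of modulus at most $1/18$, and put $U_t=\langle x^t,\mathbb Lx^t\rangle+\frac14\|v^t\|^2$. Then*

$$U_{t+1}-U_t\le-\tfrac12\|\mathbb Lx^t\|^2-\tfrac18\|v^t\|^2+3\|e^t\|^2. \tag{4}$$

*Free solutions satisfy $U_{t+1}\le(1-\frac1{2\chi})U_t$ and converge to a consensus.*

**Proof of Lemma 4.** Put $u=M^tv^t+e^t$, so that $v^{t+1}=u-\mathbb Lx^t$. Since $\mathbb L\preceq I$, the first term of $U_t$ increases by at most

$$2\,\mathrm{Re}\langle\mathbb Lx^t,v^{t+1}\rangle+\|v^{t+1}\|^2=\|u\|^2-\|\mathbb Lx^t\|^2.$$

Moreover, $\frac14\|v^{t+1}\|^2\le\frac12\|u\|^2+\frac12\|\mathbb Lx^t\|^2$ and $\frac32\|u\|^2\le\frac1{27}\|v^t\|^2+3\|e^t\|^2$. This proves (4). The contraction follows from $\langle x,\mathbb Lx\rangle\le\chi\|\mathbb Lx\|^2$. It makes $v^t$ summable and forces $\Pi x^t\to0$. □

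### 4.2. Main Results

Estimating $1_n^Tx$ by the Euclidean norm loses a factor $\sqrt n$. The next lemma constructs a Hilbert norm that loses only a small power, while the differences $P^{k+1}-P^k$ remain controlled. Its sector estimate is a weighted analogue of the $L^p$ estimate in [19].

**Lemma 5.** *Fix an agent $i$, a number $\eta\in(0,1]$, and an integer $T\ge2$. There is a diagonally weighted Euclidean norm $\|\cdot\|_*$ on $\mathbb C^n$ such that*

$$\|\delta_i\|_*\le1,\qquad |1_n^Tx|\le(nT)^{\eta/2}\|x\|_*,\qquad\|P\|_*\le4. \tag{5}$$

*Moreover, for each $\lambda$ in the corresponding numerical range of $P$, there is $\sigma\in(0,2]$ such that*

$$|(\lambda-1)\lambda^{k-2}|\le C\eta^{-1/2}\sigma e^{-\sigma k},\qquad 2\le k\le T. \tag{6}$$

**Proof of Lemma 5.** Put $\rho=1-1/T$, $A=\rho P$, $a=1-\eta$, and

$$g=(I-A)^{-\eta}\delta_i=\sum_{k\ge0}\binom{k+\eta-1}{k}A^k\delta_i,\qquad \|x\|_*^2=\sum_jg_j^{-a}|x_j|^2.$$

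The binomial coefficients are positive and non-increasing. Hence $g>0$, $g_i\ge1$, $Ag\le g$, and $1_n^Tg=T^\eta$. Hölder's inequality gives $\sum_jg_j^a\le(nT)^\eta$. The first two claims in (5) follow.

Every point $\zeta$ of the numerical range of $A$ in this norm has the form

$$\zeta=\sum_{j,l}\bar\xi_jA_{jl}(g_l/g_j)^{a/2}\xi_l,\qquad\|\xi\|=1.$$

Set $c_{jl}=A_{jl}|\xi_j||\xi_l|$, $b_{jl}=\frac12\ln(g_l/g_j)$, and $\vartheta_{jl}=\arg\xi_l-\arg\xi_j$. Since $A$ is symmetric,

$$\zeta=\sum_{j,l}c_{jl}\cosh(ab_{jl}+\mathrm i\vartheta_{jl})$$

and

$$\sum_{j,l}c_{jl}\cosh b_{jl}=\sum_{j,l}c_{jl}e^{b_{jl}}\le\frac12\sum_{j,l}A_{jl}\Big(|\xi_j|^2\frac{g_l}{g_j}+|\xi_l|^2\Big)\le1. \tag{7}$$

We have $|\sinh(ab)|\le a|\sinh b|$ and $(1+\eta)a^2\le1$. The Cauchy–Schwarz inequality therefore gives

$$\cosh(ab)\cos\vartheta+\sqrt\eta\,|\sinh(ab)\sin\vartheta|\le\sqrt{1+(1+\eta)\sinh^2(ab)}\le\cosh b.$$

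Together with (7), this yields $\sqrt\eta\,|\mathrm{Im}\,\zeta|\le1-\mathrm{Re}\,\zeta$.

Since $\sum_jc_{jj}\ge1/4$, inequality (7) also gives $|\zeta-\frac14|\le\frac34$. Expanding the square shows that $1-|\zeta|^2\ge\frac12(1-\mathrm{Re}\,\zeta)$. Consequently,

$$|\zeta|\le1,\qquad|1-\zeta|\le8\eta^{-1/2}(1-|\zeta|).$$

The norm of an operator is at most twice its numerical radius, so $\|P\|_*\le2/\rho\le4$.

Finally, let $\lambda=\zeta/\rho$ and $\sigma=1-|\zeta|+1/T$. Then $|\lambda-1|\le16\eta^{-1/2}\sigma$. Since $\rho^{-T}\le4$, we also have $|\lambda|^k\le4e\cdot e^{-\sigma k}$ for $0\le k\le T$. This proves (6). □

The next proof uses power weights in time, as in the theory of weighted maximal regularity [20]. The dependence of the constants on the two weights determines the exponent in (1).

**Lemma 6.** *There is an absolute constant $\theta_0\in(0,1/18]$ with the following property. Let the coefficients be complex numbers of modulus at most $\theta\in(0,\theta_0]$. Then the free solution with $(x^1,x^0)=(\delta_i,0)$ satisfies, for all $t$,*

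$$|1_n^Tx^t|\le K(\theta):=C\exp\Big(C\theta^2\ln n+C\theta\sqrt{\ln\tau\,\ln(n\tau)}\Big).$$

**Proof of Lemma 6.** Put $u^t=M^tv^t$ and $T=\lceil4\chi\ln(n\chi)\rceil$. Since $1_n^Tx^{t+1}=1_n^Tx^t+1_n^Tu^t$, it suffices to bound $\sum_t|1_n^Tu^t|$. Lemma 4 gives $\|v^t\|\le Ce^{-t/(4\chi)}$, so the terms with $t>T$ contribute at most $C$.

For $\eta,\nu\in(0,1]$, take the norm of Lemma 5 and define

$$[u]^2=\sum_{t=1}^Tt^{1-\nu}\|u^t\|_*^2.$$

We use the same notation for scalar sequences. We have $v^1=\delta_i$ and, for $t\ge2$,

$$v^t=u^{t-1}+(P-I)P^{t-2}\delta_i+\sum_{s=1}^{t-2}(P-I)P^{t-s-2}u^s. \tag{8}$$

First replace $P$ by a scalar $\lambda$ in its numerical range, $\delta_i$ by $1$, and $u$ by an arbitrary scalar sequence. We use (6) and the inequality $\sum_{t\ge1}\sigma^2te^{-\sigma t}\le1$.

- The middle term of (8) has $[\cdot]$-norm at most $C\eta^{-1/2}$.
- In the last term, the indices $s\ge t/2$ contribute at most $C\eta^{-1/2}[u]$. This follows from Young's convolution inequality and $t^{1-\nu}\le2s^{1-\nu}$.
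- Since $\sum_{s\le t}s^{\nu-1}\le t^\nu/\nu$, the indices $s<t/2$ contribute at most $C\eta^{-1/2}\sigma e^{-\sigma t/2}(t^\nu/\nu)^{1/2}[u]$ at time $t$. This sequence has norm at most $C(\eta\nu)^{-1/2}[u]$.

These estimates are uniform in $\lambda$. After the time weights are absorbed, the maps defined by the last two terms of (8) are matrix polynomials in $\lambda$. Lemma 1 therefore transfers the estimates to $P$. For an absolute constant $C_1\ge1$, we obtain

$$[v]\le C_1\eta^{-1/2}+C_1(\eta\nu)^{-1/2}[u].$$

The coefficient matrices are diagonal, so (5) gives $[u]\le5\theta[v]$.

Put $\kappa=10C_1\theta$, and choose $\theta_0$ so that $\kappa\le1$. If $\eta\nu=\kappa^2$, the last two inequalities give $[u]\le\kappa\eta^{-1/2}=\sqrt\nu$. Thus

$$\sum_{t\le T}|1_n^Tu^t|\le(nT)^{\eta/2}(T^\nu/\nu)^{1/2}[u]\le(nT)^{\eta/2}T^{\nu/2}.$$

Choose $\nu=\min\{1,\kappa\sqrt{\ln(nT)/\ln T}\}$ and $\eta=\kappa^2/\nu\le1$. Then

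$$\eta\ln(nT)+\nu\ln T\le\kappa^2\ln n+3\kappa\sqrt{\ln T\,\ln(nT)}.$$

The result follows because $\ln T\le C\ln\tau$. □

We now turn to the lower bound on the influence. Embedding a rough coefficient in a holomorphic family is an idea known from Astala's area distortion theorem [21]. Here we combine it with Lemma 3: a small mass for one schedule forces a polynomial to be small on a whole interval.

**Theorem 1.** *Suppose that Assumption 1 holds. There is an absolute constant $\gamma_0>0$ such that, for $0<\gamma\le\gamma_0$ and arbitrary coefficients in $[0,\gamma]$,*

$$\frac1{nS}\le\omega_i^t\le\frac Sn\qquad\text{for all }i\text{ and }t, \tag{9}$$

*where $S$ is given by (1).*

**Proof of Theorem 1.** Take $\gamma_0\le\theta_0/3$. After shifting time, let $x^t$ be the free solution with $(x^1,x^0)=(\delta_i,0)$. Then $n\omega_i^1=\lim_t1_n^Tx^t$, so the upper bound follows from Lemma 6.

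Let $\underline x^t$ be the free solution from the same initial state in which an agent uses momentum exactly when its value is falling. Its coefficient matrices are both $\gamma D^t$, where $D^t$ is defined recursively as the diagonal indicator of $\{j:\underline v_j^t<0\}$.

The difference $x-\underline x$ solves (3) with the original coefficients, zero initial state, and input

$$P(N^t-\gamma D^t)\underline v^t+(B^t-\gamma D^t)\underline v^t\ge0.$$

By Lemma 3, $\underline x^t\le x^t$.

Now keep the matrices $D^t$ fixed. For $\zeta\in\mathbb C$, let $x^t(\zeta)$ be the free solution from the same initial state with both coefficient matrices equal to $\zeta\gamma D^t$. For real $\zeta\in[1,2]$, the difference $\underline x-x(\zeta)$ solves this recursion with input

$$(1-\zeta)\gamma(P+I)D^t\underline v^t\ge0.$$

Lemma 3 gives $0\le x^t(\zeta)\le\underline x^t\le x^t$.

The polynomial $Q(\zeta)=1_n^Tx^t(\zeta)$ therefore satisfies $|Q|\le1_n^Tx^t$ on $[1,2]$. Lemma 6 gives $|Q|\le K(3\gamma)$ for $|\zeta|\le3$. Also $Q(0)=1$, because plain averaging conserves mass. By Lemma 2,

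$$1_n^Tx^t\ge K(3\gamma)^{-(1-h_0)/h_0}.$$

Letting $t\to\infty$ and taking $C_0$ large enough proves (9). □

**Theorem 2.** *Suppose that Assumptions 1–3 hold and $0<\gamma\le\gamma_0$. Put $\Psi=\psi+\|\mathcal K\|$. There is an absolute constant $c_0>0$ such that every run of UGNH with*

$$0\le\gamma_i^t\le\gamma,\qquad0\le\alpha_i^t\le\alpha_*:=\frac{c_0}{S^2\chi\Psi}$$

*satisfies*

$$\|x^t-1_nx^*\|\le D_0\exp\Big(-\frac\mu2\sum_{s<t}\max\Big\{\frac{\bar\alpha^s}S,\ \min_i\alpha_i^s\Big\}\Big). \tag{10}$$

*The constant $D_0$ does not depend on $t$ or on the parameter sequences. In particular, $\mathcal S(P,\gamma)\le2S$.*

**Proof of Theorem 2.** Fix a run, and hence its parameter sequences.

*Step 1: the network error.* From (2), $Jz^t=0$ and $\Pi w^{t+1}=P\Pi w^t+\mathbb Lq^t$, where

$$q^t=\mathcal K\Pi y^t+\mathbb L^\dagger\big(\nabla F(y^{t+1})-\nabla F(y^t)\big)$$

and $\mathbb L^\dagger$ is the pseudoinverse. Put $Z_t=\langle w^t,\mathbb L^\dagger w^t\rangle$. Convexity of the square in each eigenspace of $\mathbb L$ gives

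$$Z_{t+1}\le Z_t-\|\Pi w^t\|^2+\|q^t\|^2.$$

Since $\|v^{t+1}\|\le\|\mathbb Lx^t\|+\|v^t\|+\|e^t\|$ and $\|\Pi x^t\|\le\chi\|\mathbb Lx^t\|$, we have

$$\|q^t\|\le3\chi\Psi\big(\|\mathbb Lx^t\|+\|v^t\|+\|e^t\|\big).$$

Define

$$H_t=U_t+\frac{Z_t}{432\chi^2\Psi^2},\qquad R_t=\|\mathbb Lx^t\|^2+\|v^t\|^2+\frac{\|\Pi w^t\|^2}{\chi^2\Psi^2}.$$

Combining these estimates with (4) gives

$$H_{t+1}-H_t\le-\frac{R_t}{432}+4\|e^t\|^2,\qquad H_t\le\chi R_t. \tag{11}$$

*Step 2: the consensus value.* Let $\hat x^t$ be the consensus value of the free solution started from $(x^t,x^{t-1})$ at time $t$. By linearity,

$$\hat x^{t+1}=\hat x^t-\sum_ib_iw_i^t,\qquad b_i=\omega_i^{t+1}\alpha_i^t\ge0.$$

The state $(0,x^{t-1})$ becomes $(-M^tx^{t-1},0)$ after one free step. Hence

$$\hat x^t=(\omega^t)^Tx^t-(\omega^{t+1})^TM^tx^{t-1}.$$

Apply this formula after subtracting the consensus state $(Jx^t,Jx^t)$. Since $\|\omega^t\|\le S/\sqrt n$ by (9), we obtain

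$$\|x^t-1_n\hat x^t\|\le3S\big(\|\Pi x^t\|+\|v^t\|\big). \tag{12}$$

With $G=\nabla f(\hat x^t)$, it follows that

$$\|w^t-1_nG\|\le\|\Pi w^t\|+\psi\|y^t-1_n\hat x^t\|\le CS\chi\Psi\sqrt{R_t}. \tag{13}$$

Lemma 3(a), applied to the state $(1_n,0)-(1_n,1_n)$, shows that $\sum_i\omega_i^{t+1}\ge1$. Therefore $b=\sum_ib_i$ satisfies

$$a_t:=\max\{\bar\alpha^t/S,\ \min_i\alpha_i^t\}\le b\le S\alpha_*.$$

*Step 3: descent.* For $c_0\le1/2$, we have $\psi b\le1/2$. Smoothness and the inequality $\|\sum_ib_iw_i^t\|^2\le b\sum_ib_i\|w_i^t\|^2$ give

$$f(\hat x^{t+1})-f(\hat x^t)\le-\frac b2\|G\|^2-\frac14\sum_ib_i\|w_i^t\|^2+\frac12\sum_ib_i\|w_i^t-G\|^2.$$

By (9), the first sum is at least $\|e^t\|^2/(nS\alpha_*)$. The second is at most $S\alpha_*\|w^t-1_nG\|^2/n$. Put

$$V_t=n\big(f(\hat x^t)-f^*\big)+\frac{H_t}{16S\alpha_*}.$$

Using (11), (13), and $\|G\|^2\ge2\mu(f(\hat x^t)-f^*)$, we obtain

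$$V_{t+1}-V_t\le-\mu a_tn\big(f(\hat x^t)-f^*\big)-\frac{R_t}{16S\alpha_*}\Big(\frac1{432}-Cc_0^2\Big).$$

Choose $c_0\le1/864$ so that the last bracket is at least $1/864$. Since $\mu a_t\le\mu\alpha_*\le c_0/\chi$ and $R_t\ge H_t/\chi$, it follows that $V_{t+1}\le(1-\mu a_t)V_t$.

By (12) and strong convexity, $\|x^t-1_nx^*\|^2$ is at most a fixed multiple of $V_t$. Inequality (12) also bounds $V_0$ independently of the parameter sequences. This proves (10). □

**Remark 2.** Convergence is linear whenever $\sum_{s<t}\bar\alpha^s$ grows linearly in $t$, even if only one agent uses a nonzero step-size.

**Remark 3.** The proof works with any $S\ge1$ for which (9) holds. If $\Gamma_\gamma^t=\gamma^tI$, free solutions satisfy $1_n^Tv^{t+1}=(\gamma^{t-1}+\gamma^t)1_n^Tv^t$. If $\Gamma_\gamma^t=\Gamma$ is constant in time, they conserve $1_n^T(x^t-2\Gamma x^{t-1})$. In both cases $1\le n\omega_i^t\le1/(1-2\gamma)$, so one may take $S=2$. A slowdown that grows with $n$ therefore requires coefficients that are both nonidentical and time-varying.

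## 5. Worst-Case Examples

In each example, one agent takes a gradient step, and the other agents' momentum cancels almost all of it while it spreads through the network. The first lemma converts such a cancellation into a slow run of UGNH.

**Lemma 7.** *Let $P$ be doubly stochastic, with $p_{ii}\ge1/2$ and $P^t\to J$, and let $\gamma\le1/18$. Suppose that, for some UGNH coefficients $\Gamma_\gamma^0,\dots,\Gamma_\gamma^{T-1}$, the free solution with $(x^1,x^0)=(\delta_o,0)$ has $1_n^Tx^T\le m_0$, where $m_0>0$. Then $\mathcal S(P,\gamma)\ge1/(4m_0)$. For every $\mathcal K$ satisfying Assumption 3, this bound is witnessed by $f_i(x)=x^2/2$ and periodic parameters.*

**Proof of Lemma 7.** Set $\Gamma_\gamma^t=0$ for $T\le t<T'$, and repeat the coefficients with period $T'$. The free solution is non-negative by Lemma 3. Hence, for $T<t\le T'$,

$$1_n^Tx^t=1_n^T(x^T+\Gamma_\gamma^{T-1}v^T)\le2m_0.$$

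As $T'\to\infty$, the free map over one period tends to a rank-one matrix fixing $(1_n,1_n)$. For large $T'$, it thus has the simple eigenvalue $1$, with all other eigenvalues inside the unit disk. By Lemma 3(b), we can also ensure that $n\omega_o^1\le3m_0$.

Take $f_i(x)=x^2/2$ and $x^0=1_n$. Let agent $o$ use the step-size $\alpha$ at multiples of $T'$, and let all other step-sizes be zero. Consider the period map of UGNH on the states $(x^t,x^{t-1},z^t)$ with $1_n^Tz^t=0$.

At $\alpha=0$, this map is block triangular, and its dual block $P^{T'}$ is stable on $1_n^\perp$. Thus $1$ is a simple dominant eigenvalue. Its right eigenvector is the initial state $(1_n,1_n,0)$, and its left eigenvector is the consensus value. Since $w_o^0=1$, first-order perturbation gives the dominant eigenvalue

$$\lambda(\alpha)=1-\alpha\omega_o^1+O(\alpha^2)\ge e^{-4m_0\alpha/n}$$

for all sufficiently small $\alpha>0$. By continuity of the eigenvectors, $\lambda(\alpha)^{-k}x^{kT'}$ has a nonzero limit. The claim follows from $\sum_{s<kT'}\bar\alpha^s=k\alpha/n$ and $\mu=1$. □

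**Theorem 3.** *Fix $d\ge1$ and $0<\gamma\le\gamma_0$. Let $P$ be the weight matrix of the torus $(\mathbb Z/\ell\mathbb Z)^d$, with $n=\ell^d$, self-weights $1/2$, and edge weights $1/(4d)$. For all sufficiently large $\ell$,*

$$n^{(\gamma^2+\gamma/\sqrt d)/200}\le\mathcal S(P,\gamma)\le n^{C(\gamma^2+\gamma/\sqrt d)}.$$

*The lower bound holds for every $\mathcal K$ satisfying Assumption 3, with identical quadratic objectives and periodic coefficients in $\{0,\gamma\}$.*

**Proof of Theorem 3.** Here $\chi=2d/(1-\cos(2\pi/\ell))$, so $\ln\tau=(2/d+o(1))\ln n$. The upper bound follows from Theorem 2.

For the lower bound, we construct a supersolution of (3) whose mass decays. It is modeled on the self-similar solutions of Barenblatt's equation [12]. In this proof, $O(\cdot)$ and $o(\cdot)$ may depend on $d$ and $\gamma$.

*Step 1: a continuous profile.* Put

$$E=\gamma^2d+\gamma\sqrt d,\qquad\beta=\frac E{100},\qquad a=\frac d2+\beta,\qquad s_0=\frac a{1-\gamma},\qquad W=\frac{\gamma d}{4E}.$$

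For $\xi\in\mathbb R^d$ and $r>0$, let $s=d\|\xi\|^2/r$ and

$$h(s)=-\gamma+\frac\gamma2\tanh\frac{s-s_0}W,\qquad\varphi(\xi,r)=r^{-a}\exp\Big(-\int_0^s(1+h)\Big).$$

Differentiation gives

$$\frac{r\,\partial_r\varphi}\varphi=Y:=(1-\gamma)(s-s_0)+\frac{\gamma s}2\tanh\frac{s-s_0}W,\qquad\frac{r\,\Delta\varphi}{4d\,\varphi}=(1+h)(Y+\beta)-sh'.$$

Both terms of $Y$ have the sign of $s-s_0$. Since $-\frac32\gamma\le h\le-\frac12\gamma$,

$$\mathcal R(s):=\frac r\varphi\Big(\partial_r\varphi-\frac{\Delta\varphi}{4d}+2\gamma(\partial_r\varphi)^-\Big)\ge\frac\gamma2|Y|+sh'-\beta.$$

Note that $h'>0$, $W\le d/4$, and $s_0\ge d/2$. There are three cases.

- If $|s-s_0|\le W$, then $s\ge d/4$ and $h'\ge\gamma/(5W)$. Hence $sh'\ge E/5$.
- If $s<d/4$, then $|Y|\ge d/8$. Hence $\gamma|Y|\ge E/16$.
- Otherwise, $|Y|\ge W/2+\gamma d/11$. When $\gamma\sqrt d\le1$, we have $W\ge\sqrt d/8$. When $\gamma\sqrt d>1$, we have $\gamma d>\sqrt d$. In both cases $\gamma|Y|\ge E/22$.

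Thus $\mathcal R\ge E/88-\beta+\gamma|Y|/4$. As $|Y|\ge|s-s_0|/2$, there is $c'>0$, depending on $d$ and $\gamma$, such that

$$\mathcal R(s)\ge c'(1+s)\qquad\text{for all }s\ge0. \tag{14}$$

*Step 2: discretization.* Let $T=\lfloor\ell/4\rfloor$ and $r_0=\ln^4\ell$. Up to time $T$, the free solution started from $\delta_o$ at the origin does not wrap around the torus, so we may work on $\mathbb Z^d$. Define

$$X_j^t=2(1+r_0)^a\varphi(j,t+r_0).$$

Set $\gamma_j^t=\gamma$ if $s<s_0$ at $(j,t+r_0)$, and $\gamma_j^t=0$ otherwise. Let $e_j^t$ be the input for which $X$ solves (3) with these UGNH coefficients. Write $r=t+r_0$.

Suppose first that $s\le\sqrt r$. Within a bounded distance of $(j,r)$, the value of $s$ changes by $O(r^{-1/4})$, and $\varphi$ changes by a factor $1+o(1)$. The second time derivative and the fourth space derivatives of $\varphi$ are

$$O\big((1+s)^2\varphi/r^2\big)=o\big((1+s)\varphi/r\big).$$

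The function $Y^-$ is Lipschitz and equals $-Y$ exactly where the momentum is switched on. Hence every product $\gamma_l^{t'}(X_l^t-X_l^{t-1})$, with $t'\in\{t-1,t\}$ and $l$ equal or adjacent to $j$, is

$$\frac{X_j^t}r\big(-\gamma Y^-(s)+o(1+s)\big).$$

These products have total weight $2$ in (3). Taylor's formula and (14) now give, uniformly as $\ell\to\infty$,

$$e_j^t=\frac{X_j^t}r\big(\mathcal R(s)+o(1+s)\big)\ge0.$$

Suppose instead that $s>\sqrt r$. Every value of $\varphi$ entering $e_j^t$ is then at most $e^{-\sqrt r/4}$. Thus $e_j^t\ge-\varepsilon$, where $\varepsilon=O(r_0^ae^{-(\ln^2\ell)/4})$ decays faster than every power of $\ell$.

*Step 3: comparison.* We have $X^1\ge2\delta_o$. Since $Y=s(1+h)-a\ge-a$, we also have $X^0\le2X^1$ for large $\ell$. The state $(X^1-\delta_o,X^0)$ therefore satisfies the hypothesis of Lemma 3(a).

Apply part (a) to this state and the positive part of the input. Apply part (b) to the negative part of the input at each time. This yields $x_j^T\le X_j^T+2T\varepsilon$.

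Finally, $\varphi\le r^{-a}e^{-s/2}$ gives $\sum_j\varphi(j,r)=O(r^{-\beta})$. Hence

$$1_n^Tx^T\le O(r_0^aT^{-\beta})+2nT\varepsilon=\ell^{-\beta+o(1)}.$$

Since $\ell^\beta=n^{(\gamma^2+\gamma/\sqrt d)/100}$, Lemma 7 completes the proof. □

The last example shows that symmetry cannot be dropped from Theorems 1 and 2. Its matrix is doubly stochastic and has $1-\|P-J\|=\Theta(n^{-2})$, like the undirected ring.

**Theorem 4.** *Let $(Px)_j=(x_j+x_{j-1})/2$ on $\mathbb Z/n\mathbb Z$. If $\gamma>0$ is below a sufficiently small absolute constant, then $\mathcal S(P,\gamma)\ge e^{c\gamma^2n}$ for all sufficiently large $n$.*

**Proof of Theorem 4.** Up to time $T=n-1$, we may work on $\mathbb Z$. Put $b=1/(2(1-\gamma))$ and, for small $\varepsilon>0$,

$$X_j^t=\frac{3e^{-\varepsilon^2t/16}}{\cosh s},\qquad s=\varepsilon(bt-j),\qquad h=\tanh s.$$

Set $\gamma_j^t=\gamma$ if $s>0$, and $\gamma_j^t=0$ otherwise. For $|k|\le2$,

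$$\frac{\cosh s}{\cosh(s+k\varepsilon)}=1-k\varepsilon h-\frac{k^2\varepsilon^2}2+O(\varepsilon^2|h|+\varepsilon^3).$$

Each momentum product in (3), divided by $X_j^t$, equals $-\gamma b\varepsilon h^++O(\gamma\varepsilon^2)$. Since $b-\frac12=\gamma b$, the input for which $X$ solves (3) satisfies

$$\frac{e_j^t}{X_j^t}=\gamma b\varepsilon|h|+\Big(\frac3{16}-\frac{b^2}2\Big)\varepsilon^2+O(\gamma\varepsilon^2+\varepsilon^2|h|+\varepsilon^3),$$

with absolute implied constants. The bracket exceeds $1/25$ for $\gamma\le1/18$. Thus $e_j^t\ge0$ when $\gamma$ is small and $\varepsilon$ is a small absolute multiple of $\gamma$.

Again $X^1\ge2\delta_o$ and $X^0\le2X^1$. Lemma 3(a) gives

$$1_n^Tx^T\le\sum_jX_j^T\le C\varepsilon^{-1}e^{-\varepsilon^2T/16},$$

and Lemma 7 applies. □

**Remark 4.** The examples use one nonzero step-size per period. On undirected networks, very unequal step-sizes are necessary for a large slowdown: by (10), a ratio bounded by $\Phi$ limits it to $2\Phi$.

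## 6. Conclusions

For undirected networks with self-weights at least $1/2$, the guarantee for UGNH extends to step-sizes of arbitrary ratio and to momentum coefficients below an absolute constant. The cost is the polynomial factor (1). Tori show that both terms in its exponent are needed, and the directed ring shows that symmetry is needed.

Several questions remain open. We have not optimized $\gamma_0$ or the constant in the exponent, and the value of $\gamma_0$ given by the proof is small. We also do not know whether the factor $S^2$ in the step-size bound is necessary, or whether the slowdown is bounded by a power of $n$ alone when the spectral gap is extremely small.
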